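\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{question}{Question}[section]
\newtheorem{notation}{Notation}[section]
\newtheorem{properties}{Properties}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{On the Limits of Free-Knot and ReLU Approximation with the Kolmogorov Superposition Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ReLU networks represent free-knot linear splines at optimal cost. One may therefore hope to improve approximation by the Kolmogorov Superposition Theorem by adapting the knots of the outer function. We prove that this gives no algebraic rate, even for polynomials. Let $d\ge5$ and fix any strictly increasing inner functions in Lorentz's form of the theorem. For all but $\mathcal O(n^{1+\epsilon})$ monomials of degree at most $n$, the total variation of an outer function achieving error $\delta$ grows faster than every power of $1/\delta$. A generic $C^{d-1}$ function has this property for all choices of inner functions at once. Both results hold with up to $2^{d-1}-d$ terms in place of $2d+1$. They also hold whenever the inner functions of different terms are nowhere affinely related, and in that class we show that $(d+1)^22^d$ terms do give an algebraic rate.
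\end{abstract}

\section{Introduction and motivation}
Lorentz's form \cite{lorentz} of the Kolmogorov Superposition Theorem (KST) \cite{kolmogorov} provides numbers $\lambda_i\in(0,1]$ and continuous, strictly increasing inner functions $\phi_k:[0,1]\to[0,1]$ such that every continuous $f$ on $[0,1]^d$ equals
\begin{equation}\label{eq:kst}
Tg(x)=\sum_{k=0}^{2d}g\Big(\sum_{i=1}^d\lambda_i\phi_k(x_i)\Big)
\end{equation}
for some continuous outer function $g$. He \cite{he} combined this formula with an exact representation of splines. Let $\mathcal A_P$ denote the continuous piecewise linear (CPwL) functions with at most $P$ segments and arbitrary knots, let $\mathcal N_N^L$ denote the ReLU networks with $L$ hidden layers of width $N$, and let $\omega_g$ be the modulus of continuity of $g$.

\begin{theorem}[Theorems 3.2 and 5.2 in \cite{he}]
On an interval, $\mathcal A_{N^2L}\subset\mathcal N_{6N+4}^{L+1}$. If the inner functions are Lipschitz, then $f=Tg$ is approximated by networks of width $\mathcal O(N)$ and depth $\mathcal O(L)$ with uniform error $\mathcal O(\omega_g(N^{-2}L^{-1}))$.
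\end{theorem}

With $P=N^2L$, this is the rate $P^{-1}$ on the class $K_C=\{Tg:\Lip(g)\le C\}$. He asks how large $K_C$ is, and how the regularity of $g$ depends on $f$ and on the construction.

There is visible room for improvement. The error estimate interpolates $g$ on a uniform grid, although the representation theorem supplies arbitrary knots at no extra cost. With free knots, a function of bounded variation is approximated at the rate $P^{-1}$, however poor its modulus of continuity. A proof that $g$ is not H\"older continuous would therefore leave the following question open.

\begin{question}\label{q1}
Can the inner functions in \eqref{eq:kst} be chosen so that every polynomial has an outer function within $\mathcal O(P^{-\alpha})$ of $\mathcal A_P$, for some $\alpha>0$ that may depend on the polynomial?
\end{question}

\begin{question}\label{q2}
If not, how many terms are needed in place of $2d+1$?
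\end{question}

We answer Question~\ref{q1} negatively for every $d\ge5$. Whatever the inner functions, almost all monomials stay at distance at least $V^{-o(1)}$ from every superposition whose outer functions have total variation at most $V$ (Theorem~\ref{thm:poly}). A generic $C^{d-1}$ function does so even if the inner functions are designed for it (Theorem~\ref{thm:generic}). For Question~\ref{q2}, the answer is $2^{d+\mathcal O(\log d)}$ among systems in which the inner functions of different terms are nowhere affinely related (Theorem~\ref{thm:upper}).

Section~\ref{sec:not} fixes notation. Section~\ref{sec:iso} constructs measures that isolate one outer function. Section~\ref{sec:low} derives the lower bounds and applies them to ReLU networks. Section~\ref{sec:opt} gives the construction with exponentially many terms, and Section~\ref{sec:con} lists what remains open.

\subsection{Related work}
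\paragraph{Regularity in KST}
Inner functions can be Lipschitz \cite{fridman,kahane}. They cannot be $C^1$: by the work of Vitushkin and Henkin \cite{vh}, superpositions with fixed $C^1$ inner functions miss some analytic functions; see also \cite{kaufman}. This is the closest predecessor of our lower bound, but it does not apply to the inner functions for which KST holds. The roughness of outer functions was stressed in \cite{gp}. H\"older outer functions are available if the inner function may be discontinuous \cite{sh}. Smooth approximate superpositions are available if the number of terms grows with the accuracy \cite{song}.

\paragraph{KST and neural networks}
The inclusion of free-knot splines in ReLU networks also appears in \cite{ddfhp}. The rates in \cite{my,ls1,ls2,he} hold on classes defined by assumptions on the outer function. Lai and Shen \cite{ls1,ls2} introduced the classes with Lipschitz and H\"older outer functions, proved them dense, and left their characterization open. Lower bounds obtained by counting, from metric entropy \cite{kt} to recent results on Kolmogorov--Arnold networks \cite{ni}, limit the exponent of an algebraic rate on a smoothness class. They do not exclude all algebraic rates, and they do not apply to individual polynomials.

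\paragraph{Sources of the methods}
Eliminating terms by directional differences is standard for ridge functions \cite{pinkus}. We also use Kahane's parametrization by arc length \cite{kahane}, a halving argument familiar from learning theory \cite{littlestone}, the method of complementary intervals of Besicovitch and Taylor \cite{bt}, and Chanturiya's modulus of variation \cite{chanturiya}. Section~\ref{sec:low} adapts Marchaud's inequality \cite{dl} and Peetre's closed range argument \cite{peetre}. Section~\ref{sec:opt} uses Kolmogorov's idea of assigning distinct values to small boxes.

\section{Notation and preliminaries}\label{sec:not}
A box is a product of bounded nondegenerate intervals, and $|E|$ is the Lebesgue measure of $E$, or its cardinality if $E$ is a set of indices. Distances between points are taken in the maximum norm, and norms of functions are uniform norms.

\begin{notation}
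A \emph{system} with $m$ terms consists of functions
\[
\Phi_k(x)=\sum_{i=1}^d\phi_{k,i}(x_i),\qquad k=1,\dots,m,
\]
with all $\phi_{k,i}$ continuous and strictly increasing on $[0,1]$.
\begin{itemize}
\item It is of \emph{Lorentz type} if $\phi_{k,i}=\lambda_i\phi_k$ with $\lambda_i>0$. It is \emph{separated} if $1,\phi_{k,i},\phi_{l,i}$ are linearly independent on every interval, for all $i$ and $k\ne l$. It is \emph{admissible} if it has either property.
\item For continuous $g=(g_1,\dots,g_m)$, put $Tg=\sum_kg_k\circ\Phi_k$, and let $\Var(g)$ be the sum of the total variations of the $g_k$. Define
\[
\mathcal E_V(f)=\inf\{\|f-Tg\|_{[0,1]^d}:\Var(g)\le V\}.
\]
\item We call $f$ \emph{slow} for the system if $V^\alpha\mathcal E_V(f)\to\infty$ as $V\to\infty$, for every $\alpha>0$.
\end{itemize}
\end{notation}

\begin{notation}
For a function $g$ on a compact interval $J$, put
\[
\kappa(g,n)=\frac1n\sup\sum_{j=1}^n|g(b_j)-g(a_j)|,
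\]
where the intervals $[a_j,b_j]\subset J$ do not overlap. Given an order $r$ and $I=[t,t+rh]\subset J$, put $\Delta_Ig=\sum_{j=0}^r(-1)^{r-j}\binom rjg(t+jh)$.
\end{notation}

For free knots, $\kappa$ plays the role of the modulus of continuity.

\begin{properties}\label{pro}
We use the following facts.
\begin{enumerate}
\item $\kappa(g,n)$ is a seminorm in $g$, is nonincreasing in $n$, and is at most $\min(2\|g\|,\Var(g)/n)$.
\item Let $g$ be continuous and $A>\kappa(g,n)$. Starting from the left end of $J$, mark a point $t_j$ whenever $g$ has moved by $A$ since the last mark. There are fewer than $n$ marks. Hence $g$ is within $A$ of a constant plus at most $n$ functions $\pm A\mathbf 1_{\{t>t_j\}}$. The CPwL interpolant at the marks and the ends of $J$ has at most $n$ segments, error at most $2A$, and variation at most $nA$.
\item (Whitney's theorem \cite{dl}.) If $g$ is continuous and $|\Delta_Ig|\le A$ for all $I\subset J$, then $g$ is within $C_rA$ of a polynomial of degree less than $r$.
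\item (See \cite{afp}.) Let $\tau$ have bounded variation on a convex open set $Y$. If $U,U+w\subset Y$, then $\int_U|\tau(y+w)-\tau(y)|\,dy\le C|w|\,|D\tau|(Y)$. If $\tau_I$ is the truncation of $\tau$ to values in $I$, the coarea formula gives $\sum_I|D\tau_I|(Y)\le|D\tau|(Y)$ for nonoverlapping intervals $I$.
\end{enumerate}
\end{properties}

\section{Isolating one outer function}\label{sec:iso}
In this section and the next, we fix $d\ge5$ and an admissible system with $m\le2^{d-1}-d$ terms. This includes $m=2d+1$. Constants may depend on the system.

We begin with two reductions. If the system is of Lorentz type and $\phi_l$ is an affine function of $\phi_k$ on an interval $I$, the two terms merge into one on $I^d$, without increasing $\Var(g)$. After finitely many mergers the system is separated on a subcube, where we work from now on. Next, we replace each coordinate $x_i$ by $x_i+\sum_k\phi_{k,i}(x_i)$. This preserves boxes and separation, does not increase Lipschitz constants, and makes all inner functions Lipschitz.

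The construction has three stages. We first find points where one gradient differs in direction from the others. We then study terms whose gradient vanishes, which cannot be ignored because free knots can resolve arbitrarily small changes in $\Phi_l$. Finally, we average finite differences along a level set.

\subsection{Exposing points and invariant intervals}
Call a value $\xi$ of the $i$-th coordinate \emph{regular} if it belongs to a compact set $E_i$ with the following properties. Every neighborhood of $\xi$ meets $E_i$ in positive measure. All $\phi_{l,i}$ are differentiable at the points of $E_i$, with uniform remainder. Each $\phi'_{l,i}$ is continuous on $E_i$, and is either positive or identically zero there. By the theorems of Egorov and Lusin, almost every value is regular.

Let $\nabla'$ be the gradient in the first $d-1$ variables. A point $x$ \emph{exposes} $k$ in an index set $\mathcal S$ if $x_1,\dots,x_{d-1}$ are regular, $\nabla'\Phi_k(x)$ has at least three positive entries, and $\nabla'\Phi_k(x)$ is not a multiple of $\nabla'\Phi_l(x)$ for any $l\in\mathcal S\setminus\{k\}$.

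\begin{lemma}\label{lem:expose}
After renumbering the terms, there is an open box $B$ in which, for each $k$, the points exposing $k$ in $\{k,\dots,m\}$ are dense.
\end{lemma}
\begin{proof}
It suffices to show that, for $\mathcal S\ne\emptyset$, every open box contains a point exposing some $k\in\mathcal S$. The points exposing one particular $k$ are then dense in a smaller box, and we remove this $k$ and repeat.

We choose regular coordinates in the given box one at a time. Call a regular value $x_i$, $i<d$, \emph{mixed} if the numbers $\phi'_{l,i}(x_i)$, $l\in\mathcal S$, include both zero and a positive number. If a mixed value exists, renumber the coordinates and take it as $x_1$. Otherwise take any $x_1$ with a positive derivative. Let $\mathcal S_1=\{l\in\mathcal S:\phi'_{l,1}(x_1)>0\}$.

For $j=2,\dots,d-1$, consider the ratios $\phi'_{l,j}(x_j)/\phi'_{l,1}(x_1)$ for $l\in\mathcal S_{j-1}$. If $|\mathcal S_{j-1}|\ge2$, separation and absolute continuity let us choose $x_j$ so that they are not all equal. If $|\mathcal S_{j-1}|=1$, choose $x_j$ with a positive ratio. Partition $\mathcal S_{j-1}$ by the ratio, and let $\mathcal S_j$ be one of the classes. We are done if $\mathcal S_{d-1}$ is a singleton and at least two of the chosen ratios are positive.

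If there are no mixed values, all ratios are positive. Taking a smallest class at each step succeeds, since $m<2^{d-1}$.

Otherwise $|\mathcal S_1|\le2^{d-1}-d-1=F_2(d-2)$, where
\[
F_0(n)=2^{n+1}-1,\qquad F_1(n)=2^{n+1}-2,\qquad F_2(n)=2^{n+1}-n-3.
\]
With $q^-=\max(q-1,0)$, we have $F_q(n)=F_{q^-}(n-1)+F_q(n-1)+1$. We keep the size of the current set at most $F_q(n)$, where $n$ steps remain and $q$ positive ratios are still required. If a class with positive ratio has size at most $F_{q^-}(n-1)$, we take it. This always applies to a singleton, because $n\ge1$ and $F_q(n)\ge1$ imply $F_{q^-}(n-1)\ge1$. Otherwise some class with positive ratio is larger, and we take any other class, which has size at most $F_q(n-1)$. At the end, $F_q(0)\ge1$ forces $q=0$ and a singleton.
\end{proof}

We shall estimate each outer function in terms of the others. The next lemma allows us to use the same intervals on both sides of these estimates.

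\begin{lemma}\label{lem:intervals}
There are compact intervals $J_1,\dots,J_m$ and a closed box $B_0\subset B$ with $\Phi_l(B_0)\subset J_l$ for all $l$, such that the following holds. For every $k$ and $t\in J_k$, some $z\in B$ has $\Phi_k(z)=t$ and $\Phi_l(z)\in\operatorname{int}J_l$ for all $l\ne k$.
\end{lemma}
\begin{proof}
For $k\ne l$, the function $\Phi_k$ is not constant on a level set of $\Phi_l$ near any point. Otherwise, write the increments of $\phi_{k,i}$ from that point as functions $\psi_i$ of the increments of $\phi_{l,i}$. Then $\psi_1(u)+\psi_2(v)+\psi_3(-u-v)=0$ for small $u,v$. Setting $u=0$ and $v=0$ in turn gives $\psi_1(u+v)=\psi_1(u)+\psi_1(v)$. So $\psi_1$ is linear near $0$, contrary to separation.

We claim that every open box in $B$ contains points $p_1,\dots,p_m$ with $\Phi_l(p_k)<\Phi_l(p_l)$ for $k\ne l$. Suppose this holds for indices below $k$. For each $l<k$, choose $p_l',q_l$ on the level set of $\Phi_l$ through $p_l$ with $\Phi_k(p_l')<\Phi_k(q_l)$. Take them so close to $p_l$ that both satisfy the existing strict inequalities. Replace $p_l$ by $p_l'$. Select the $q_l$ with the largest $\Phi_k$, and decrease its coordinates slightly to obtain $p_k$. This proves the claim.

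Choose boxes $B^-<B_0<B^+$ in $B$, ordered in every coordinate. Take points $p_k^+\in B^+$ as above, and points $p_k^-\in B^-$ with the reverse inequalities. Set $J_k=[\Phi_k(p_k^-),\Phi_k(p_k^+)]$. By monotonicity, the required $z$ lies on the segment from $p_k^-$ to $p_k^+$.
\end{proof}

\subsection{Level sets of terms with vanishing derivative}
Let $n\ge3$ and $\Psi(u)=\sum_{i=1}^n\psi_i(u_i)$ on an open box $O$, with $\psi_i$ bounded, continuous and strictly increasing. Let $\pi_i^c(A)$ be the $(n-1)$-dimensional measure of the projection of $A\cap\{\Psi=c\}$ along the unit vector $e_i$. The projection is injective on the level set, so $\pi_i^c$ is a finite Borel measure.

\begin{lemma}\label{lem:singular}
Let $E=\prod_iE_i\subset O$ be compact, with $|\psi_1(E_1)|=0$. For every $\epsilon>0$ there is $\rho>0$ with the following property. For each $c$ there are compact sets $D_1,D_2,D_3$ with $\pi_i^c(D_i)<\epsilon$, such that every set of diameter less than $\rho$ that meets $E$ lies in one of them.
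\end{lemma}
\begin{proof}
No two points of $\Sigma=\{\Psi=c\}$ are ordered coordinatewise, so $\Sigma$ is locally a Lipschitz graph over $(1,\dots,1)^\perp$. It has a tangent plane with unit normal $\nu$ almost everywhere, and the area formula gives $\pi_i^c=|\nu_i|\mathcal H^{n-1}|_\Sigma$. We first prove that
\begin{equation}\label{eq:normal}
\nu_1\nu_2\nu_3=0\quad\text{almost everywhere on }\Sigma\cap E.
\end{equation}

\paragraph{A common rate of growth}
Suppose \eqref{eq:normal} fails. For small $\ell>0$, put $s_i^\pm(u_i,\ell)=|\psi_i^{-1}(\psi_i(u_i)\pm\ell)-u_i|$. If $u\in\Sigma$, then $u+s_1^+e_1-s_j^-e_j\in\Sigma$ for $j=2,3$. Where $\nu_1\nu_2\nu_3\ne0$, it follows that $s_1^+/s_j^-\to\nu_j/\nu_1$ as $\ell\to0$. Hence there is a compact $F\subset\Sigma\cap E$ with $\pi_2^c(F)>0$ on which
\[
s_1^+(u_1,\ell)\asymp s_2^-(u_2,\ell)\asymp s_3^-(u_3,\ell),\qquad 0<\ell\le\ell_0,
\]
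with uniform constants.

By Fubini's theorem, fix $u_4,\dots,u_n$ so that the pairs $(u_1,u_3)$ occurring in $F$ form a set $G$ of positive area. Absorb the fixed terms into $c$. Again by Fubini, there are $\delta>0$, a value $u_3^*$, and a compact $X\subset E_1$ with $|X|>0$, such that each $u_1\in X$ satisfies $(u_1,u_3^*)\in G$ and has a fiber $G_{u_1}$ of measure at least $\delta$. With $\gamma(\ell)=s_3^-(u_3^*,\ell)$, we have $s_1^+(u_1,\ell)\asymp\gamma(\ell)$ on $X$.

\paragraph{Summation over the gaps}
The set $A=\psi_1(X)$ is compact and null. Let $(a_j,a_j+\ell_j)$ be its bounded complementary intervals, in order of decreasing length. The planar sets
\[
\{(u_2,u_3):c-\psi_2(u_2)-\psi_3(u_3)\in(a_j,a_j+\ell_j)\}
\]
are disjoint and lie in a bounded rectangle. Write $a_j=\psi_1(u_1)$ with $u_1\in X$. If $\ell_j\le\ell_0$, the section of the $j$-th set at any $u_3\in G_{u_1}$ has length $s_2^-(u_2,\ell_j)\asymp\gamma(\ell_j)$, where $u_2$ completes $(u_1,u_3)$ to a point of $F$. Therefore $\sum_{\ell_j\le\ell_0}\gamma(\ell_j)<\infty$.

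Let $\lambda$ be the image under $\psi_1$ of Lebesgue measure on $X$. It has no atoms. Every interval of length $\ell\le\ell_0$ has $\lambda$-measure at most $C\gamma(\ell)$, as one sees by sliding its left end to the first point of $A$ in it. Delete the first $M$ gaps from the convex hull of $A$. Since $A$ is null, the length of each remaining interval is the sum of the lengths $\ell_j$ of the gaps inside it. Up to one point, that interval is tiled by consecutive intervals of those lengths. Thus, for large $M$,
\[
|X|=\lambda(A)\le C\sum_{j>M}\gamma(\ell_j)\longrightarrow0.
\]
This contradiction proves \eqref{eq:normal}.

\paragraph{Uniformity in the level}
By \eqref{eq:normal} and outer regularity, $E$ is covered by three open sets $O_i\subset O$ with $\pi_i^c(O_i)<\epsilon$. By Lebesgue's number lemma, the sets $D_i=\{u:\dist(u,\R^n\setminus O_i)\ge\rho\}$ have the required property for small $\rho$. As $\delta\downarrow0$, the projections of the compact sets $D_i\cap\{|\Psi-c|\le\delta\}$ decrease to that of $D_i\cap\Sigma$. So the same $D_i$ and $\rho$ work for all levels near $c$. Compactness of the closure of $\Psi(O)$ finishes the proof.
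\end{proof}

\subsection{The isolating measures}
From now on, the order of $\Delta_I$ is $r=m+2$.

\begin{theorem}\label{thm:measures}
There are finitely many pairs of closed boxes $W'\subset\operatorname{int}W$, with $\Phi_l(W)\subset J_l$ for all but at most one $l$, and a constant $C$, such that the following holds. To each $k$ and each sufficiently short interval $I=[t,t+rh]\subset J_k$ we can assign a signed measure $\mu_I$ with these properties.
\begin{enumerate}
\item $\mu_I$ is an average of measures $\sum_{S\subset\{1,\dots,r\}}(-1)^{r-|S|}\delta_{x_S}$. In each of them, the points $x_S$ lie in one box $W'$, are within $Ch$ of each other, and satisfy $\Phi_k(x_S)=t+|S|h$ and $\Phi_l(x_S)\in J_l$ for all $l$.
\item For $l<k$, every $c$, and every family of nonoverlapping such intervals, $\sum_I|\mu_I\{\Phi_l>c\}|\le C$.
\item For $l>k$, the same sum is at most $\epsilon$ if all intervals have length at most $h_0(\epsilon)$. Here $h_0(\epsilon)>0$ is independent of $c$ and of the family.
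\end{enumerate}
\end{theorem}
\begin{proof}
By compactness of $J_k$, it suffices to treat intervals whose left end $t$ is near a given $t_0\in J_k$.

\paragraph{Local coordinates}
Take $z$ from Lemma~\ref{lem:intervals} for $t_0$. Choose $W',W\subset B$ centered at $z$, with $\Phi_l(W)\subset J_l$ for $l\ne k$. Lemma~\ref{lem:expose} gives a compact product set $E\subset\R^{d-1}$ of positive measure, contained in an arbitrarily small neighborhood of $(z_1,\dots,z_{d-1})$, on which all $\Phi_l$ are uniformly differentiable with continuous gradients. We may assume that the first three entries of $\nabla'\Phi_k$ are positive on $E$. For each $l>k$, the gradient $\nabla'\Phi_l$ either vanishes on $E$ or is everywhere on $E$ linearly independent of $\nabla'\Phi_k$.

Put $u_i=\phi_{k,i}(x_i)$ for $i\le3$ and $u_i=x_i$ for $3<i<d$. This change and its inverse are uniformly differentiable on $E$, and $E$ keeps positive measure. With $x_d$ fixed and $y=(u_2,\dots,u_{d-1})$, we have
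\[
\Phi_k=u_1+\chi(y),\qquad \chi(y)=u_2+u_3+\sum_{i\ge4}\phi_{k,i}(x_i).
\]
Let $G_t=\{y:(t-\chi(y),y)\in E\}$. The function $t\mapsto|G_t|$ has integral $|E|>0$. It is continuous, being an integral of translates of $\mathbf 1_{E_1}*\mathbf 1_{E_2}$. For $x_d=z_d$ its support is as close to $t_0$ as we wish, and changing $x_d$ translates it. We can therefore fix $x_d$ so that $E\times\{x_d\}$ is interior to $W'$ and $|G_t|$ is bounded below near $t_0$.

Write $X(s,y)$ for the point with $u_1=s-\chi(y)$. For $y\in G_t$, uniformly,
\[
\Phi_l(X(t+s,y+w))=\Phi_l(X(t,y))+a_ls+b_l\cdot w+o(|s|+|w|),
\]
with bounded $a_l,b_l$. If $l>k$ and $\nabla'\Phi_l\ne0$ on $E$, then $|b_l|$ is also bounded below, by linear independence and compactness.

\paragraph{Construction of $\mu_I$}
Consider the cubes $Q$ of a grid of mesh $h$ in $\R^{d-2}$ that meet $G_t$, and pick $y_Q\in Q\cap G_t$. For each $Q$ we choose $r$ bounded vectors. Let $w_1=0$, and let $w_2,w_3$ be the unit vectors of $u_2,u_3$. For each $l>k$ with nonzero gradient, include a vector $w$ with $a_l+b_l\cdot w=0$ at $(t,y_Q)$. Let any remaining vectors be zero. With $w_S=\sum_{j\in S}w_j$, define
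\[
\mu_I(F)=\frac1{|\bigcup Q|}\sum_Q\int_Q\sum_S(-1)^{r-|S|}F\big(X(t+|S|h,\,y+hw_S)\big)\,dy.
\]
Property 1 holds for small $h$, and the prefactor is bounded. We call the $2^r$ points in the inner sum vertices.

Let $\widehat Q$ be the open cube concentric with $Q$ of side $\Lambda h$, where $\Lambda$ is a large constant. These cubes have bounded overlap. Let $\Gamma_{I,Q}$ be the measure of the set of $y\in Q$ for which the inner sum is nonzero when $F=\mathbf 1_{\{\Phi_l>c\}}$. We must bound $\sum_{I,Q}\Gamma_{I,Q}$.

\paragraph{Proof of property 2}
Write the slice of $\operatorname{int}W'$ as $(a,b)\times Y$ in the coordinates $(u_1,y)$. On it, $\Phi_l>c$ is equivalent to $u_1>U(y)$, where $U:Y\to[a,b]$ is nonincreasing in each variable. Hence $\Phi_l(X(s,y))>c$ is equivalent to $s>\tau(y)$, where $\tau=U+\chi$ satisfies $|D\tau|(Y)\le C$ uniformly in $c$.

Put $I^*=[t,t+rh)$. The inner sum vanishes if the numbers $\tau(y+hw_S)$ all lie on the same side of $I^*$. Otherwise one of them belongs to $I^*$, or $|\tau_I(y+hw_S)-\tau_I(y)|=rh$ for some $S$. By Properties~\ref{pro}(4),
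\[
\Gamma_{I,Q}\le C\,|\{y\in\widehat Q:\tau(y)\in I^*\}|+C\,|D\tau_I|(\widehat Q).
\]
The sum over $I$ and $Q$ is at most $C(|Y|+|D\tau|(Y))$.

\paragraph{Property 3 for a nonzero gradient}
Let $\ell(s,y)$ be the affine approximation of $\Phi_l\circ X-c$ at $(t,y_Q)$. Its error on $I\times\widehat Q$ is at most $\eta h$, where $\eta\le1$ and $\eta\to0$ with $h_0$. It is constant in one of the directions $(1,w_j)$, so the alternating sum of $\mathbf 1_{\{\ell>0\}}$ vanishes. A nonzero inner sum thus requires $|\ell|\le\eta h$ at some vertex. Since $|b_l|$ is bounded below, $\Gamma_{I,Q}\le C\eta h^{d-2}$.

If $\Gamma_{I,Q}>0$, then $|\ell(s,y_Q)|\le C_1h$ on $I$, with $C_1$ independent of $\Lambda$. For large $\Lambda$, the cube $\widehat Q$ therefore contains a ball of radius $h$ on which $\ell>h$ for all $s\in I$, and another on which $\ell<-h$. We have $\tau_I=t$ on the first and $\tau_I=t+rh$ on the second. Properties~\ref{pro}(4) give $h^{d-2}\le C|D\tau_I|(\widehat Q)$. Consequently $\sum\Gamma_{I,Q}\le C\eta$.

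\paragraph{Property 3 for a zero gradient}
Here Lemma~\ref{lem:singular} applies to $\Psi=\Phi_l$ in the coordinates $u$. The cells
\[
Z_{I,Q}=\{(s-\chi(y),y):s\in I^*,\ y\in\widehat Q\}
\]
meet $E$, have diameter $\mathcal O(h_0)$, and have bounded overlap as $I$ and $Q$ vary.

Fix $i\le3$ and pair each $S\not\ni i$ with $S\cup\{i\}$. The two vertices are $u$ and $u+he_i$. They cancel unless the segment $[u,u+he_i)\subset Z_{I,Q}$ meets $\{\Psi=c\}$. The map from $y$ to the projection of $u$ along $e_i$ is injective and preserves measure. Indeed, it is a translation for $i=1$, and for $i=2,3$ it is a translation followed by the replacement of $u_i$ with $u_1=s-\chi$. Hence
\[
\Gamma_{I,Q}\le2^r\min_{i\le3}\pi_i^c(Z_{I,Q}).
\]
For small $h_0$, every cell lies in one of the sets $D_i$. Thus $\sum\Gamma_{I,Q}\le C\sum_i\pi_i^c(D_i)$, which is as small as we wish, uniformly in $c$.
\end{proof}

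\section{Lower bounds for approximation based on KST}\label{sec:low}
We show that, locally, any algebraic rate improves itself to almost the one-dimensional rate. A counting argument then shows that few functions admit such a rate.

Add $B_0$ to the boxes $W$, and let $\Omega$ be their union. In this section, $\Lip(f)$ is the largest Lipschitz constant of $f$ on the boxes $W'$. We regard $g_k$ as a continuous function on $\Phi_k(\Omega)\supset J_k$, and $\|g\|$ is the largest of the corresponding norms. Variations, moduli and interpolants refer to $J_k$ only; outside $J_k$, an interpolant equals the original function. Since each $W$ has at most one exceptional index,
\begin{equation}\label{eq:extend}
\|g\|\le\|Tg\|_\Omega+m\max_k\|g_k\|_{J_k}.
\end{equation}
We abbreviate $\kappa_k(n)=\kappa(g_k,n)$.

\subsection{Self-improvement of algebraic rates}
\begin{lemma}\label{lem:rec}
There is a constant $C$ such that, for every integer $M\ge1$, all continuous $f,g$, and all $N\ge n\ge n_0(M)$,
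\[
\kappa_k(N)\le C\Big(\frac nN\kappa_k(n)+\sum_{l<k}\kappa_l(n)+\sum_{l>k}\kappa_l(Mn)+\frac{\Lip(f)}n+\|f-Tg\|_\Omega\Big).
\]
\end{lemma}
\begin{proof}
Let $D$ be the sum of the last four terms in the parentheses. Take at most $n$ nonoverlapping intervals $I\subset J_k$ of length at most $h_0=h_0(1/M)$. By Theorem~\ref{thm:measures},
\begin{equation}\label{eq:identity}
\Delta_Ig_k=\mu_I(f)+\mu_I(Tg-f)-\sum_{l\ne k}\mu_I(g_l\circ\Phi_l),
\end{equation}
and $|\mu_I(f)|\le C|I|\Lip(f)$. Approximating $g_l$ by $n'$ steps as in Properties~\ref{pro}(2) gives
\begin{equation}\label{eq:steps}
\sum_I|\mu_I(g_l\circ\Phi_l)|\le\kappa_l(n')\Big(2^rn+n'\sup_c\sum_I|\mu_I\{\Phi_l>c\}|\Big).
\end{equation}
Use $n'=n$ for $l<k$ and $n'=Mn$ for $l>k$. Then $\sum_I|\Delta_Ig_k|\le C_0nD$, with $C_0$ independent of $M$.

Let $A>C_0D$. Partition $J_k$ from the left into maximal intervals of length at most $h_0$ on which all differences $\Delta_Ig_k$ are at most $A$ in modulus. Each piece but the last has length $h_0$ or contains a difference of modulus $A$. Fewer than $n$ pieces are of the second kind. So there are at most $2n$ pieces once $n\ge1+|J_k|/h_0$.

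Whitney's theorem gives a piecewise polynomial $\widetilde g$ within $CA$ of $g_k$. The variation of a polynomial of degree less than $r$ is at most $r$ times its oscillation. Including the jumps, $\Var(\widetilde g)\le Cn(\kappa_k(n)+A)$. Now use $\kappa_k(N)\le CA+\Var(\widetilde g)/N$ and let $A\downarrow C_0D$.
\end{proof}

Let $\mathcal G$ be the linear space of continuous tuples $g$ with $\kappa_k(n)=\mathcal O(n^{-1/2})$ for all $k$.

\begin{lemma}\label{lem:compact}
Let $a>0$ and $0<\delta_j\to0$. Suppose that $f_j\to f$ uniformly on $\Omega$ and
\[
\Lip(f_j)\le1,\qquad\|g^j\|\le1,\qquad\|f_j-Tg^j\|_\Omega\le\delta_j,\qquad\Var(g^j)\le\delta_j^{-a}.
\]
Then a subsequence of $g^j$ converges uniformly to some $g\in\mathcal G$ with $Tg=f$ on $\Omega$. Moreover, for $\frac12\le\beta<1$, every $g\in\mathcal G$ satisfies
\begin{equation}\label{eq:reg}
\kappa_k(n)\le C_\beta\big(\|g\|+\Lip(Tg)\big)n^{-\beta}.
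\end{equation}
\end{lemma}
\begin{proof}
Consider one member of the sequence, with $\delta=\delta_j\le1$. Put
\[
\alpha=\frac1{2a+2},\qquad w(n)=n^{-\beta}+\delta^{1/2}n^{-\alpha},\qquad S_k=\sup_n\frac{\kappa_k(n)}{w(n)}.
\]
For $N\ge N_1=\delta^{-a-1}$, we have $\kappa_k(N)\le\delta^{-a}/N\le w(N)$, so $S_k$ is finite. For $n\le N_1$, we have $1/n+\delta\le2w(n)$.

Let $R\ge1$ be an integer. For $Rn_0\le N\le N_1$, apply Lemma~\ref{lem:rec} with $n=\lfloor N/R\rfloor$, noting that $w(n)\le(2R)^\beta w(N)$ and $w(Mn)\le M^{-\alpha}w(n)$. For $N<Rn_0$, use $\kappa_k(N)\le2$. Together these give
\[
S_k\le C(2R)^\beta\Big(\frac{S_k}R+\sum_{l<k}S_l+M^{-\alpha}\sum_{l>k}S_l+2\Big)+2Rn_0(M).
\]
Fix $R$ with $C(2R)^\beta/R\le\frac12$. Induction on $k$ yields $\sum S_k\le C'M^{-\alpha}\sum S_k+C'n_0(M)$, with $C'$ independent of $M$. Choosing $M$ large, we obtain
\begin{equation}\label{eq:improve}
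\kappa(g_k^j,n)\le C_{a,\beta}\big(n^{-\beta}+\delta_j^{1/2}\big).
\end{equation}

Next we prove, by induction on $k$, that $(g_k^j)_j$ is equicontinuous on $J_k$. For a single interval with $|I|\le h_0(1/M)$, equations \eqref{eq:identity} and \eqref{eq:steps} and property 1 of $\mu_I$ give
\[
|\Delta_Ig_k^j|\le C\Big(|I|+\delta_j+\sum_{l<k}\omega_{g_l^j}(C|I|)+\sum_{l>k}\kappa(g_l^j,M)\Big).
\]
By \eqref{eq:improve} and the induction hypothesis, for each $\epsilon\in(0,1)$ there is $h>0$ such that this is below $\epsilon$ for $|I|\le h$ and large $j$. On every interval of length $h$, the function $g_k^j$ is then within $C\epsilon$ of a bounded polynomial of degree less than $r$, whose Lipschitz constant is at most $C/h$. Equicontinuity follows. The Arzel\`a--Ascoli theorem and \eqref{eq:extend} give a convergent subsequence, and \eqref{eq:improve} puts its limit in $\mathcal G$.

Finally, let $g\in\mathcal G$ with $\|g\|+\Lip(Tg)\le1$. Its interpolants with $j$ segments have error $\mathcal O(j^{-1/2})$ and variation $\mathcal O(j^{1/2})$. For large $j$ they satisfy the hypotheses with $f_j=Tg$, $\delta_j=j^{-1/3}$ and $a=2$. Letting $j\to\infty$ in \eqref{eq:improve} proves \eqref{eq:reg}.
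\end{proof}

Let $\mathcal R$ be the linear space of Lipschitz functions on $[0,1]^d$ that equal $Tg$ on $\Omega$ for some $g\in\mathcal G$.

\begin{lemma}\label{lem:range}
Every Lipschitz function that is not slow belongs to $\mathcal R$. Every $f\in\mathcal R$ is represented on $\Omega$ by some $g\in\mathcal G$ with $\|g\|\le C(\|f\|_\Omega+\Lip(f))$.
\end{lemma}
\begin{proof}
Let $\mathcal Z=\{z\in\mathcal G:Tz=0\text{ on }\Omega\}$. If $f$ is not slow, there are $\alpha\in(0,1]$, $V_j\to\infty$, and tuples $g^j$ with variation at most $V_j$ and error $\mathcal O(V_j^{-\alpha})$. Moving constants between the terms, we may assume $\|g^j\|=\mathcal O(V_j)$.

Choose $z^j\in\mathcal Z$ with $\|g^j-z^j\|\le\dist(g^j,\mathcal Z)+1$. Then $\|z^j\|=\mathcal O(V_j)$. By \eqref{eq:reg}, the interpolant of $z^j$ with $\lceil V_j^4\rceil$ segments has error $\mathcal O(V_j^{-1})$ and variation $\mathcal O(V_j^3)$. After subtracting it from $g^j$, we have, for large $j$,
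\[
\Var(g^j)=\mathcal O(V_j^3),\qquad\|f-Tg^j\|_\Omega=\mathcal O(V_j^{-\alpha}),\qquad\|g^j\|\le\dist(g^j,\mathcal Z)+2.
\]
If $\|g^j\|\to\infty$ along a subsequence, Lemma~\ref{lem:compact} gives a limit point of $g^j/\|g^j\|$ in $\mathcal Z$, contrary to the last inequality. So $g^j$ is bounded, and the same lemma, after scaling, shows that $f\in\mathcal R$.

If the second assertion failed, there would be $g^j\in\mathcal G$ with $\|g^j\|=1$, $\dist(g^j,\mathcal Z)\ge\frac12$, and $\|Tg^j\|_\Omega+\Lip(Tg^j)\to0$. Applying Lemma~\ref{lem:compact} with $a=2$ to sufficiently fine interpolants of the $g^j$ again gives a limit point in $\mathcal Z$, a contradiction.
\end{proof}

\subsection{Polynomials and generic smooth functions}
We now return to the original coordinates and prove the main results.

\begin{theorem}\label{thm:poly}
Let $d\ge5$, and fix an admissible system with at most $2^{d-1}-d$ terms. For every $\epsilon>0$, the polynomials of degree at most $n$ that are not slow span a space of dimension $\mathcal O(n^{1+\epsilon})$. In particular, all but $\mathcal O(n^{1+\epsilon})$ of the $\binom{n+d}d$ monomials of degree at most $n$ are slow.
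\end{theorem}
\begin{proof}
Let $\mathcal P$ consist of the polynomials in $\mathcal R$ of degree at most $n$ that vanish on the increasing diagonal of each box $W$. Vanishing imposes $\mathcal O(n)$ linear conditions. By Lemma~\ref{lem:range}, it suffices to bound $\dim\mathcal P$.

Markov's inequality gives a set $\Xi\subset\Omega$ of $\mathcal O(n^{2d})$ points with $\|p\|_\Omega\le2\max_\Xi|p|$ on $\mathcal P$. For $x\in\Xi$, choose a box $W\ni x$, and let $k$ be its exceptional index, or any index if it has none. Choose $x^*$ on its diagonal with $\Phi_k(x^*)=\Phi_k(x)$. If $p\in\mathcal P$ equals $Tg$ on $\Omega$, then
\[
p(x)=p(x)-p(x^*)=\sum_{l\ne k}\big[g_l(\Phi_l(x))-g_l(\Phi_l(x^*))\big].
\]
These formulas involve $\mathcal O(n^{2d})$ fixed arguments, all in the intervals $J_l$.

Let $\|p\|_\Omega\le1$. Bernstein's inequality gives $\Lip(p)\le Cn$ on the inner boxes $W'$. By Lemma~\ref{lem:range} and \eqref{eq:reg}, we can take $\|g\|\le Cn$ and $\kappa_l(N)\le C_\beta nN^{-\beta}$. On $J_l$, the function $g_l$ is thus within $1/(16m)$ of a step function with $\mathcal O(n^{1/\beta})$ jumps and values in a fixed set of size $\mathcal O(n)$. On our fixed arguments, there are $\exp(\mathcal O(n^{1/\beta}\log n))$ tuples of such step functions.

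Two polynomials with the same tuple differ by at most $\frac12$ on $\Omega$. By a volume comparison, covering the unit ball of $\mathcal P$ by sets of diameter $\frac12$ takes at least $2^{\dim\mathcal P}$ sets. Hence $\dim\mathcal P=\mathcal O(n^{1/\beta}\log n)$ for every $\beta\in[\frac12,1)$.
\end{proof}

The exponent $1$ in the dimension bound cannot be lowered, since a single linear term represents $n+1$ independent polynomials. In the next theorem, the inner functions may depend on the target.

\begin{theorem}\label{thm:generic}
Let $d\ge5$. Every $f$ outside a meager subset of $C^{d-1}([0,1]^d)$ is slow for all admissible systems with at most $2^{d-1}-d$ terms.
\end{theorem}
\begin{proof}
Let $\beta=1-\frac1{2d}$. For a rational cube $Q\subset[0,1]^d$ and an integer $R$, let $\mathcal F_{Q,R}$ consist of the $f$ that equal $Tg$ on $Q$ for some system with at most $R$ terms, where $|g_k|\le R$ and $\kappa(g_k,N)\le RN^{-\beta}$ on $\Phi_k(Q)$. By Lemma~\ref{lem:range} and \eqref{eq:reg}, applied with $Q\subset B_0$, every exceptional $f$ lies in one of these countably many sets.

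Take a uniform grid of $n^d$ points in $Q$. On it, $\Phi_k$ is determined by $dn$ numbers, and the ordering of its values is determined by the signs of at most $n^{2d}$ linear forms in those numbers. So there are $\exp(\mathcal O(n\log n))$ possible orderings. Fix $c>0$ and put $\epsilon=cn^{1-d}$. Along the ordering, $g_k\circ\Phi_k$ is within $\epsilon$ of a sequence with $\mathcal O(\epsilon^{-1/\beta})$ jumps and values in a fixed set of size $\mathcal O(1/\epsilon)$. Since $(d-1)/\beta<d$, the restrictions of $\mathcal F_{Q,R}$ to the grid are covered by $\exp(o(n^d))$ closed balls of radius $R\epsilon$.

By adding disjoint bumps, we find in any ball of $C^{d-1}$ a family of $2^{n^d}$ functions that are $c'n^{1-d}$ apart on the grid, with $c'>0$ independent of $n$. Taking $c<c'/(2R)$ shows that $\mathcal F_{Q,R}$ is nowhere dense.
\end{proof}

\subsection{Consequences for free knots and ReLU networks}
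The following corollary answers Question~\ref{q1}.

\begin{corollary}
Let $d\ge5$, fix any inner functions as in \eqref{eq:kst}, and let $f$ be slow. By Theorem~\ref{thm:poly}, this includes almost all monomials. For all $\alpha,A>0$ and $L\ge1$, the following hold with constants $c>0$ independent of $P,N,C\ge1$.
\begin{enumerate}
\item $\|f-T\widetilde g\|\ge cP^{-\alpha}$ for all $\widetilde g\in\mathcal A_P$ with $\|\widetilde g\|_{[0,d]}\le AP^A$.
\item $\|f-T\widetilde g\|\ge cN^{-\alpha}$ for all $\widetilde g\in\mathcal N_N^L$ with $\|\widetilde g\|_{[0,d]}\le AN^A$.
\item $\dist(f,K_C)\ge c\,C^{-\alpha}$.
\item Each continuous $g$ with $Tg=f$ satisfies $\dist(g,\mathcal A_P)\ge cP^{-\alpha}$, with $c$ depending on $g$, and has infinite $p$-variation for every $p<\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $\mathcal E_V(f)$ is nonincreasing, it is at least $c_\theta V^{-\theta}$ for all $V\ge1$ and $\theta>0$. A CPwL function with $P$ segments has variation at most $2P$ times its norm, and a univariate network in $\mathcal N_N^L$ has at most $(N+1)^L$ segments. A $C$-Lipschitz function on $[0,d]$ has variation at most $dC$. This proves 1--3. The distance bound in 4 follows from 1, because $\|f-T\widetilde g\|\le(2d+1)\|g-\widetilde g\|$. Finite $p$-variation, with $p\ge1$, would give $\kappa(g,P)=\mathcal O(P^{-1/p})$ by H\"older's inequality. By Properties~\ref{pro}(2), this contradicts the distance bound.
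\end{proof}

\section{The optimality of the number of terms}\label{sec:opt}
We now answer Question~\ref{q2} by showing that the base $2$ in our bound is exact.

\begin{theorem}\label{thm:upper}
For every $d\ge2$, there are $\theta>0$ and a separated system with $(d+1)^22^d$ terms in which every Lipschitz $f$ has $\theta$-H\"older outer functions. Consequently, for $d\ge5$, the least number $m^*(d)$ of terms in a separated system with no slow polynomial satisfies
\[
2^{d-1}-d<m^*(d)\le(d+1)^22^d.
\]
\end{theorem}
\begin{proof}
Constants depend only on $d$. For $s=0,\dots,d$ and $i=1,\dots,d$, we construct a curve $\gamma^{s,i}=(a_0^{s,i},\dots,a_{d+1}^{s,i})$ whose increments lie in the cone $v_0\ge d\sum_{j\ge1}|v_j|$. With $A_j^s(x)=\sum_ia_j^{s,i}(x_i)$, the terms are
\[
\Phi_{s,S,q}=A_0^s+\sum_{j\in S}A_j^s+qA_{d+1}^s,\qquad S\subset\{1,\dots,d\},\quad q=0,\dots,d.
\]
The cone condition makes their inner functions nondecreasing.

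\paragraph{Construction of the inner functions}
Fix disjoint closed intervals $G_0,\dots,G_d\subset(0,1)$ and a $1$-periodic CPwL function $\sigma$ equal to $s$ on $G_s$. Let $K=8(2d+4)$ and $h_{n+1}=h_n^K$, where $1/h_1$ is a large integer. At stage $n$, put
\[
h=h_n,\quad p=h^3,\quad\eta=h^{2d+4},\quad\mathbb L=(d+1)p\mathbb Z,\quad b_s(x)=\sigma(x/h)-s.
\]
The \emph{gaps} of family $s$ are the interiors of the intervals $h(G_s+\nu)$, $\nu\in\mathbb Z$. The closed intervals between them are its \emph{plateaus}, indexed by the preceding gap.

Fix $s,i$ and start from $\gamma_0=0$ on $\R$. Let $P_\nu\in\mathbb L^{d+2}$ be a point nearest to $\gamma_{n-1}(\nu h)+\nu h^2e_0$, and let $c_{i,\nu}=ph^{2i}(\nu\bmod h^{-2})$. On plateau $\nu$, define
\[
\gamma_n(x)=P_\nu+\big(c_{i,\nu}+d\eta\,v(x)\big)e_0+\eta\,b_s(x)e_i+p\,e_{d+1},
\]
where $v(x)$ is the variation of $b_s$ from the left end of the plateau to $x$. Note that $b_s$ vanishes at both ends.

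In the next gap, first lower $a_{d+1}$ by $p$. Then, for $j=1,\dots,d+1$ in turn, move $a_j$ to its value in $P_{\nu+1}$, and move it up and down by $p$. Then raise $a_{d+1}$ by $p$. During each move, increase $a_0$ by $d$ times the distance moved. Because of the extra increment $h^2\gg p$, the value of $a_0$ is still at least $p$ below its target, and a final move in $a_0$ completes the path. Traverse the path at constant speed. In a gap, at most one of $a_1,\dots,a_{d+1}$ lies outside $\mathbb L$ at any time.

The increments of $\gamma_n$ lie in the cone. By induction, $\Lip(\gamma_n)\le C^n$ and $\|\gamma_n-\gamma_{n-1}\|_{[0,1]}\le C^nh_n$. So the curves converge. If $h_1$ is small, each term $\Phi$ and its version $\Phi^{(n)}$ at stage $n$ satisfy
\begin{equation}\label{eq:stage}
\|\Phi-\Phi^{(n)}\|\le h_{n+1}^{1/2},\qquad\omega_\Phi(h_n)\le h_n^{1/2}.
\end{equation}

To check separation, fix $i$ and a nonzero linear combination of the limits $a_j^{s,i}$. Choose a family $s$ that occurs in it. Any interval contains a gap of this family at every large stage. In that gap, $\gamma_n$ traverses segments of length at least $p$ in the directions $e_0$ and $de_0+e_j$, which span $\R^{d+2}$. The other families change by $\mathcal O(\eta)=o(p)$ there, and later stages contribute $o(p)$. Thus the combination is nonconstant. Our inner functions have pairwise nonproportional coefficient vectors, so they are strictly increasing and the system is separated.

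\paragraph{Cancellation in the gaps}
Fix $s$ and use the curves of stage $n$. Let $\zeta$ be a primitive $(d+1)$-th root of unity, and let $H:\R\to\mathbb C$ satisfy $H(t+p)=\zeta H(t)$. Then $H$ is $\mathbb L$-periodic. Consider the superposition
\[
F_s(x)=\frac1{d+1}\operatorname{Re}\sum_{q=0}^d\sum_S(-1)^{d-|S|}\zeta^qH\big(\Phi_{s,S,q}^{(n)}(x)\big).
\]
We claim that $F_s(x)=0$ whenever some $x_i$ lies in a gap. If $A_j^s(x)\in\mathbb L$ for some $1\le j\le d$, the sum over $S$ vanishes. Otherwise, since each of the $d$ coordinates puts at most one of $a_1,\dots,a_d$ outside $\mathbb L$, each puts exactly one there. Coordinates in gaps then have $a_{d+1}\in\mathbb L$. So $A_{d+1}^s(x)\equiv jp$ modulo $\mathbb L$, where $j<d$ counts the coordinates on plateaus. The sum over $q$ now has the factor $\sum_q\zeta^{q(j+1)}=0$.

If $x$ lies in a product $Q$ of plateaus $\nu_1,\dots,\nu_d$, that factor is $d+1$. Then $F_s(x)$ is the real part of the $d$-fold difference of $H$ with steps $\eta b_s(x_i)$, taken at a point within $C\eta$ of $c_Q=\sum_ic_{i,\nu_i}$.

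\paragraph{Construction of the outer functions}
Let $u$ be continuous on $[0,1]^d$, and let $u_Q$ be one of its values on $Q$. For the boxes meeting $[0,1]^d$, the numbers $c_Q$ are at least $\eta/h$ apart modulo $p$. We can therefore choose $H$ with $\|H\|\le C\|u\|$ and $\Lip(H)\le C\|u\|/\eta$ such that
\[
H(t)=\frac{u_Q\,(t-c_Q)^d}{d!\,\eta^d}\qquad\text{for }|t-c_Q|\le C\eta.
\]
Then $F_s(x)=u_Q\prod_ib_s(x_i)$ on $Q$. Off these boxes, both $F_s$ and the product vanish. Taking the $d$-th difference of a polynomial in $s$ gives
\[
\sum_{s=0}^d\frac{(-1)^s}{s!\,(d-s)!}\prod_{i=1}^d\big(\sigma(x_i/h)-s\big)=1.
\]
The same combination of the $F_s$ is thus within $C\omega_u(h_n)$ of $u$. By \eqref{eq:stage} and $\eta=h_{n+1}^{1/8}$, we obtain outer functions $g$ for the limiting system with
\[
\|g\|\le C\|u\|,\qquad\Lip(g)\le Ch_{n+1}^{-1/8}\|u\|,\qquad\|u-Tg\|\le C\omega_u(h_n)+Ch_{n+1}^{3/8}\|u\|.
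\]

Let $\|f\|\le1$ and $\Lip(f)\le1$. Put $u_0=f$, apply stage $n$ to $u_{n-1}$ to get $g^n$, and put $u_n=u_{n-1}-Tg^n$. If the earlier residuals are bounded by $1$, then \eqref{eq:stage} gives $\omega_{u_{n-1}}(h_n)\le h_n+Cnh_n^{3/8}$. By induction, $\|u_n\|\le h_n^{1/4}$ when $h_1$ is small. For $n\ge2$, it follows that $\|g^n\|\le Ch_n^{1/(4K)}$ and $\Lip(g^n)\le Ch_n^{-K/8}$.

For $\theta=K^{-2}$, the $\theta$-H\"older norm of $g^n$ is therefore at most $Ch_n^{(1-2\theta)/(8K)}$. The series $g=\sum_ng^n$ converges in that norm, and $Tg=f$. Interpolating $g$ gives $\mathcal E_V(f)=\mathcal O(V^{-\theta})$, so $f$ is not slow. The lower bound on $m^*(d)$ is Theorem~\ref{thm:poly}.
\end{proof}

\section{Conclusion}\label{sec:con}
For $d\ge5$, the rate that \cite{he} proves on $K_C$ does not extend to polynomials in any algebraic form, for any choice of inner functions in \eqref{eq:kst} and any placement of the outer knots. Among separated systems, algebraic rates first appear at $2^{d+\mathcal O(\log d)}$ terms.

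Our lower bounds leave open the dimensions $d\le4$ and systems that are neither separated nor of Lorentz type. They concern inner functions that stay fixed as the accuracy increases, so they do not restrict networks that retrain their inner layer at each accuracy. They also allow algebraic rates by outer networks of growing depth, whose variation can be exponentially large. Finally, the system in Theorem~\ref{thm:upper} is not of Lorentz type, and it would be interesting to know whether that form requires still more terms.

\end{document}
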